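# On the representation of convex operators by convex integrands

Claude

*Autonomous unpublished manuscript*

## Introduction.

Let $C$ be a convex subset of a real vector space $X$, and let $S(\Omega)$ be the space of finite measurable functions on a complete probability space $\Omega$, taken modulo null sets. A convex operator $F:C\to S(\Omega)$ satisfies each convexity inequality outside a null set which depends on that inequality. We ask when all these exceptional sets can be removed at once, that is, when $F(x)=f(x,\cdot)$ for a convex integrand $f:C\times\Omega\to\mathbf R\cup\{+\infty\}$.

Koshi, Lai and Komuro [8] obtained such a representation for $X=\mathbf R$. It is the point of departure of Komuro's paper [5] on subdifferentials and conjugates of integrals. By studying the faces of $C$, he later treated $\mathbf R^d$ and certain infinite dimensional cases ([6], [7]). To our knowledge, the general problem has remained open and no operator without a representation has been found. We prove the following.

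**(I)** All convex operators on convex subsets of $X$, over all complete probability spaces, are representable if and only if the algebraic dimension of $X$ is at most $\aleph_1$. For an infinite dimensional separable Banach space, this representation theorem is therefore *equivalent to the continuum hypothesis* (Theorem 2.1).

**(II)** Every continuous convex operator from a convex subset of a locally convex space into $L^1(\Omega)$ is representable (Theorem 1.5). The space $L^1$ is the exact limit: for $L^p$ with $p<1$, and for every Orlicz space given by a concave function of sublinear growth, there is a continuous counterexample with $X$ and $\Omega$ nonseparable (Theorem 2.2). No additional axiom is used here.

**(III)** On a compact convex set, a continuous convex operator into $L^1$ has a jointly measurable representation (Theorem 1.6). For $p<1$, there is a continuous convex operator from a compact convex subset of $\ell^2$ into $L^p[0,1]$ which has none. Whether this operator has any representation at all is independent of ZFC (Theorem 2.7).

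Chapter 1 contains the positive results. They use a lifting, which is a classical means of choosing versions ([3]). On the way, we extend the exact formulas of [5] to $L^1$-valued convex operators on arbitrary convex sets, with no interior point condition (Theorem 1.4). For everywhere defined sublinear operators, formulas of this kind go back to Strassen [15]; see also [10]. Our use of the Yosida–Hewitt decomposition follows Rockafellar [13].

Chapter 2 contains the counterexamples. Their continuity comes from the fact that weighted sums of independent variables with tails of order $1/s$ reproduce the entropy of the weights. This phenomenon is known from the examples of Ribe [11] and Roberts [12]; see [4]. The arguments about null sets are adapted from those of Sierpiński [14], Kuratowski [9] and Freiling [2].

## Chapter 1. Convex operators which have a representation.

DEFINITIONS. Throughout the paper, $(\Omega,\Sigma,\mu)$ is a complete probability space and $C$ is a nonempty convex subset of a real vector space $X$. We write $\dim X$ for the cardinality of a Hamel basis. A map $F:C\to S(\Omega)$ is a *convex operator* if
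$$F(\theta x+(1-\theta)y)\le\theta F(x)+(1-\theta)F(y)\quad\text{a.e.}$$
for all $x,y\in C$ and $0<\theta<1$. It is *affine* if equality always holds. An *affine minorant* of $F$ is an affine operator $A$ with $A(x)\le F(x)$ for all $x\in C$. No continuity is required of $A$.

A *convex integrand* is a function $f:C\times\Omega\to\mathbf R\cup\{+\infty\}$ such that each $f(\cdot,t)$ is proper and convex and each $f(x,\cdot)$ is measurable. We give it the value $+\infty$ outside $C$. It *represents* $F$ if $f(x,\cdot)=F(x)$ a.e. for every $x\in C$, and $F$ is then called *representable*. When $C$ has a topology, $f$ is *jointly measurable* if it is measurable for the product of the Borel $\sigma$-algebra of $C$ with $\Sigma$.

A point $x_0\in C$ is *relatively internal* if for each $x\in C$ we have $x_0-\varepsilon(x-x_0)\in C$ for some $\varepsilon>0$.

### § 1.1

**THEOREM 1.1.** *A convex operator $F:C\to S(\Omega)$ is representable in each of the following cases.*

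(a) *$F$ has an affine minorant.*

(b) *$C$ has a relatively internal point.*

(c) $\dim X\le\aleph_1$.

We need two lemmas.

**LEMMA 1.2.** *One can assign to each $u\in S(\Omega)$ a function $u^\#:\Omega\to[-\infty,+\infty]$ so that*

(i) *$u^\#=u$ a.e.;*

(ii) *if $u\le v$ a.e., then $u^\#\le v^\#$ everywhere;*

(iii) *if $u^\#(t)$ and $v^\#(t)$ are finite, then $(\alpha u+\beta v)^\#(t)=\alpha u^\#(t)+\beta v^\#(t)$ for all real $\alpha,\beta$.*

PROOF. The lifting theorem ([3]) gives a Boolean homomorphism $\rho:\Sigma\to\Sigma$ such that $\rho(E)=E$ a.e., and $\rho(E)=\rho(E')$ whenever $E=E'$ a.e. For each $t$, the family $\mathcal U_t=\{E\mid t\in\rho(E)\}$ is an ultrafilter of $\Sigma$ containing all sets of full measure. Put
$$u^\#(t)=\inf\{c\in\mathbf Q\mid\{u<c\}\in\mathcal U_t\}.$$
Property (i) holds because only countably many sets $\{u<c\}$ occur, and (ii) is clear. For real $c$, we have $u^\#(t)=c$ exactly when $\{|u-c|<\varepsilon\}\in\mathcal U_t$ for every $\varepsilon>0$. This gives (iii). ∎

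We put $f^\#(x,t)=F(x)^\#(t)$. By (ii) and (iii), $f^\#(\cdot,t)$ is convex on every convex set on which it does not take the value $-\infty$.

**LEMMA 1.3.** (i) *If $C$ has a relatively internal point, then $F$ has an affine minorant.*

(ii) *For each finite dimensional convex set $C'\subset C$ there is a null set $Z(C')$ such that $f^\#(x,t)>-\infty$ whenever $x\in C'$ and $t\notin Z(C')$.*

PROOF. (i). This is a standard argument (cf. [16]). Assume that $0$ is relatively internal and $F(0)=0$. Then $Y=\bigcup_n nC$ is a linear subspace. For $y\in Y$, choose $j$ with $\pm y/j\in C$. The sequence $nF(y/n)$, $n\ge j$, decreases and is bounded below by $-jF(-y/j)$. Its limit defines a sublinear operator from $Y$ to $S(\Omega)$ which is at most $F$ on $C$. Since $S(\Omega)$ is order complete, the Hahn–Banach–Kantorovich theorem gives a linear operator below it.

(ii). We may assume $C'\ne\emptyset$. By (i), $F|_{C'}$ has an affine minorant $A$. Let $x_0,\dots,x_d\in C'$ be an affine basis of the affine hull of $C'$, and let $Z(C')$ be the set where some $A(x_i)^\#$ is infinite. Each $A(x)$ is a linear combination of the $A(x_i)$, so Lemma 1.2 gives the assertion. ∎

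PROOF of THEOREM 1.1. It is enough to find convex sets $D_t\subset C$, possibly empty, such that
$$f^\#(\cdot,t)>-\infty\ \text{ on }D_t,\qquad\text{each }x\in C\text{ lies in }D_t\text{ for a.e. }t.\tag{1.1}$$
Indeed, put $f(x,t)=f^\#(x,t)$ for $x\in D_t$, and $f(x,t)=+\infty$ otherwise. Then $f(\cdot,t)$ is convex, and $f(x,\cdot)=F(x)$ a.e. The function $f(x,\cdot)$ is measurable because $\mu$ is complete. Finally, fix $x_0\in C$, and on the null set where $f(x_0,t)=+\infty$ replace $f(\cdot,t)$ by $0$. This makes every $f(\cdot,t)$ proper.

In case (a), let $A$ be an affine minorant and put $D_t=\{x\in C\mid A(x)^\#(t)\in\mathbf R\}$. By Lemma 1.2, these sets are convex and satisfy (1.1). Case (b) follows from (a) and Lemma 1.3.

In case (c), write $X$ as the union of an increasing family of subspaces $X_\beta$, $\beta<\omega_1$, each of at most countable dimension. Each $X_\beta$ is a countable union of finite dimensional subspaces. Hence Lemma 1.3 gives a null set $Z_\beta$ such that $f^\#(\cdot,t)>-\infty$ on $C\cap X_\beta$ for $t\notin Z_\beta$. The sets
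$$D_t=\bigcup\{C\cap X_\beta\mid t\notin Z_\beta\}$$
are unions of chains of convex sets, and they satisfy (1.1). ∎

REMARK. If $C=X$, the integrand can be chosen real valued. When $f(0,t)<+\infty$, the set $X_t$ of all $x$ such that $f(\cdot,t)$ is finite on $\mathbf Rx$ is a subspace. Each $x$ belongs to $X_t$ for a.e. $t$, since it suffices to test the integer multiples of $x$. We compose $f(\cdot,t)$ with a linear projection onto $X_t$, and use the zero function for the remaining $t$. Example 2 will show that a real valued integrand need not exist when $C$ is an open ball.

### § 1.2

For a convex operator $F:C\to L^1(\Omega)$, we put $I_F(x)=\int_\Omega F(x)\,d\mu$.

**THEOREM 1.4.** *Let $F:C\to L^1(\Omega)$ be a convex operator, and let $l:C\to\mathbf R$ be an affine function with $l\le I_F$. Then $F$ has an affine minorant $A:C\to L^1(\Omega)$ such that*
$$\int_\Omega A(x)\,d\mu=l(x)\qquad\text{for all }x\in C.$$

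REMARK. If $l(x_0)=I_F(x_0)$, then necessarily $A(x_0)=F(x_0)$. Thus $\partial I_F(x_0)=\int_\Omega\partial F(x_0)\,d\mu$ at every point of $C$, the subdifferentials being understood algebraically.

We will use Theorem 2.11 of [5], which reads as follows. Let $f$ be a convex integrand on $\mathbf R^d\times\Omega$ with integral $I$. Suppose that the effective domain of $I$ is nonempty and has the same closure as that of almost every $f(\cdot,t)$. Then for each $\xi\in\mathbf R^d$ there is a summable $\zeta:\Omega\to\mathbf R^d$ such that
$$\int_\Omega\zeta\,d\mu=\xi,\qquad\int_\Omega f^*(\zeta(t),t)\,d\mu(t)=I^*(\xi).\tag{1.2}$$

PROOF of THEOREM 1.4. We first construct the minorant on a polytope $P\subset C$. The case of a single point is trivial, so we identify the affine hull of $P$ with $\mathbf R^d$, $d\ge1$.

For a.e. $t$, the function $f^\#(\cdot,t)$ is finite at the vertices of $P$ and, by Lemma 1.3, greater than $-\infty$ on $P$. Hence $F|_P$ has a representation $f$ for which every $f(\cdot,t)$ has effective domain $P$. Let $I$ be its integral, and write $l(x)=\langle\xi,x\rangle-c$ on $P$. Then $I^*(\xi)\le c$. With $\zeta$ as in (1.2), put
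$$A_P(x)(t)=\langle\zeta(t),x\rangle-f^*(\zeta(t),t)-(c-I^*(\xi)).$$
This is an affine operator into $L^1(\Omega)$, and $A_P\le F$ and $\int A_P\,d\mu=l$ on $P$.

Now choose an ultrafilter on the set of polytopes in $C$ which contains $\{P\mid x\in P\}$ for each $x\in C$. For $x\in P$, the function $F(x)-A_P(x)$ is nonnegative and has integral $I_F(x)-l(x)$. It therefore has a weak* limit $m(x)\in L^\infty(\Omega)^*$ along the ultrafilter. We have
$$m(x)\ge0,\qquad\langle m(x),1\rangle=I_F(x)-l(x),$$
and $x\mapsto F(x)-m(x)$ is affine.

By the Yosida–Hewitt theorem [17], there is a linear projection $\pi$ of $L^\infty(\Omega)^*$ onto $L^1(\Omega)$ such that $0\le\pi m\le m$ whenever $m\ge0$. The operator
$$B(x)=\pi(F(x)-m(x))=F(x)-\pi m(x)$$
is affine, and it satisfies $B\le F$ and $\int B\,d\mu\ge l$. Hence
$$A(x)=B(x)-\Big(\int_\Omega B(x)\,d\mu-l(x)\Big)$$
has the required properties. ∎

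**THEOREM 1.5.** *A convex operator $F:C\to L^1(\Omega)$ is representable if $I_F$ majorizes an affine function. In particular, this is so if $X$ is locally convex and $F$ is continuous at one point of $C$.*

PROOF. The first assertion follows from Theorems 1.4 and 1.1. Suppose that $F$ is continuous at $x_0$. There is a seminorm $q$ such that $I_F(x)\ge I_F(x_0)-1$ whenever $x\in C$ and $q(x-x_0)\le1$. By convexity,
$$I_F(x)\ge I_F(x_0)-1-q(x-x_0)\qquad\text{for all }x\in C.$$
Hence $z\mapsto\inf_{x\in C}\{I_F(x)+q(z-x)\}$ is a finite convex function on $X$ which is at most $I_F$ on $C$. By the Hahn–Banach theorem, it majorizes an affine function. ∎

### § 1.3

On compact sets, a martingale can take the place of the lifting.

**THEOREM 1.6.** *Let $C$ be a compact convex subset of a Hausdorff locally convex space. Then every continuous convex operator $F:C\to L^1(\Omega)$ has a jointly measurable representation.*

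PROOF. The set $F(C)$ is separable. We can therefore choose finite partitions $\mathcal P_0=\{\Omega\},\mathcal P_1,\dots$ into sets of positive measure such that each member of $\mathcal P_n$ is the union of one or two members of $\mathcal P_{n+1}$, and such that the conditional expectations of each $F(x)$ converge to $F(x)$ a.e. For a member $B$ of a partition, let $F_B(x)$ be the mean of $F(x)$ over $B$. This is a continuous convex function on $C$.

We construct continuous affine functions $a_B<F_B$ by induction. Let $a_\Omega$ be a constant smaller than $\min F_\Omega$. Suppose that $B$ splits into $B'$ and $B''$, and put $\theta=\mu(B')/\mu(B)$. The function
$$v=\frac{a_B-(1-\theta)F_{B''}}{\theta}$$
is continuous and concave, and $v<F_{B'}$. The compact convex sets
$$\{(x,c)\mid F_{B'}(x)\le c\le\max F_{B'}\},\qquad\{(x,c)\mid\min v\le c\le v(x)\}$$
are disjoint, and both project onto $C$. Separating them strictly, we get a continuous affine function $a_{B'}$ with $v<a_{B'}<F_{B'}$. Define $a_{B''}$ by
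$$\theta a_{B'}+(1-\theta)a_{B''}=a_B.$$
Since $v<a_{B'}$, we have $a_{B''}<F_{B''}$.

For $t\in B\in\mathcal P_n$, put $f_n(x,t)=F_B(x)$ and $a_n(x,t)=a_B(x)$. For fixed $x$, the sequence $f_n(x,\cdot)-a_n(x,\cdot)$ is a positive martingale, so it has a finite limit a.e. Thus $a_n(x,\cdot)$ also has a finite limit a.e. Put
$$f(x,t)=\begin{cases}\limsup_n f_n(x,t)&\text{if }\inf_n a_n(x,t)>-\infty,\\+\infty&\text{otherwise.}\end{cases}$$
This function is jointly measurable, convex in $x$, and never $-\infty$. Moreover, $f(x,\cdot)=F(x)$ a.e. We make it proper as in the proof of Theorem 1.1. ∎

## Chapter 2. Convex operators which have no representation.

DEFINITIONS. A *gauge* is a continuous, concave, nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. It is subadditive. The space $L^\varphi(\Omega)$ consists of all $u\in S(\Omega)$ with $\int\varphi(|u|)\,d\mu<\infty$, and it carries the metric $\int\varphi(|u-v|)\,d\mu$. We say that $\varphi$ satisfies the condition (B) if
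$$\text{(B)}\qquad\lim_{c\to\infty}\varphi(c)/c=0.$$
The gauges $c^p$, $0<p<1$, are examples. Product measures are always completed.

### § 2.1

**THEOREM 2.1.** *For a real vector space $X$, the following are equivalent.*

(i) *For every complete probability space $\Omega$, each convex operator from a convex subset of $X$ into $S(\Omega)$ is representable.*

(ii) *The same holds for convex operators into $L^1(\Omega)$.*

(iii) $\dim X\le\aleph_1$.

*If $X$ is an infinite dimensional separable Banach space, each of these is equivalent to the continuum hypothesis.*

**THEOREM 2.2.** *Let $\varphi$ be a gauge. If* (B) *fails, then every continuous convex operator from a convex subset of a locally convex space into $L^\varphi(\Omega)$ is representable.*

*If* (B) *holds, then there are a complete probability space $\Omega$, a closed bounded convex set $C\subset\ell^1(\omega_2)$, and a uniformly continuous convex operator $F:C\to L^\varphi(\Omega)$ which is not representable.*

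The operators are constructed in this section as sums of series, and the two theorems are proved in § 2.2. We fix a gauge $\varphi$ with the condition (B) and begin with a single term of the series.

Let $N\ge3$ and $L=\log N$. Define
$$\eta(c)=c\log(Nc)\quad(c\ge1/N),\qquad\eta(c)=0\quad(c\le1/N).$$
The function $\eta$ is convex and nondecreasing on $\mathbf R$. Its slope on $(-\infty,1]$ is at most $1+L$, and $\eta(1)=L$.

Let $R$ and $A$ be nonempty sets. Let $E(r,a)$, for $r\in R$ and $a\in A$, be measurable subsets of a probability space $T$, each of measure at most $1/(N(1+L))$. Put
$$K=\{(\lambda,\nu)\in\ell^1(R)\times\ell^1(A)\mid\lambda\ge0,\ \nu\ge0,\ \|\lambda\|_1\le1,\ \|\nu\|_1\le1\}.$$
We give $[0,1]^R$ the product of Lebesgue measures, and put $\xi_r(u)=\min(1/u_r,N)$. For $(\lambda,\nu)\in K$, $s\in T$ and $u\in[0,1]^R$, define
$$\begin{aligned}
w_r(s)&=\sum_a\nu_a1_{E(r,a)}(s),\\
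g(\lambda,\nu;s)&=\frac1L\sum_r\eta(\lambda_r-w_r(s))-\sum_r\lambda_r,\\
h(\lambda,\nu;s,u)&=g(\lambda,\nu;s)+\frac1L\sum_r\lambda_r(\xi_r(u)-1).
\end{aligned}$$

**LEMMA 2.3.** (i) *The functions $g$ and $h$ are convex integrands on $K$. They are Lipschitz in $(\lambda,\nu)$ with a constant depending only on $N$.*

(ii) *If $\lambda$ has at most $j$ nonzero entries, then $\int|g(\lambda,\nu;\cdot)|\le(j+1)/L$.*

(iii) *For all $(\lambda,\nu)\in K$ we have $\int\varphi(|h(\lambda,\nu;\cdot)|)\le\delta(N)$. Here $\delta(N)$ depends only on $N$ and $\varphi$, and tends to $0$ as $N\to\infty$.*

PROOF. (i). Only the indices with $\lambda_r>1/N$ contribute to the first sum in $g$, and there are fewer than $N$ of them. Each term of this sum is convex and Lipschitz in $(\lambda,\nu)$. The other sums are linear in $\lambda$ with bounded coefficients. Measurability holds because $\lambda$ and $\nu$ have countable supports.

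(ii). From now on, $r$ runs over the support of $\lambda$. Put
$$V=\sum_r\big(\eta(\lambda_r)-\eta(\lambda_r-w_r)\big),\qquad b_r=\log\min(N,1/\lambda_r).$$
The terms of $V$ with $\lambda_r\le1/N$ vanish, and each of the others lies between $0$ and $(1+L)w_r$. Hence $V\ge0$ and $\int V\le1$. Since $\eta(\lambda_r)=\lambda_r(L-b_r)$, we have
$$Lg=-V-\sum_r\lambda_rb_r.\tag{2.1}$$
As $0\le\lambda_rb_r\le1$, this proves (ii).

(iii). Put $Y_r=\min(\lambda_r\xi_r,1)$ and $Z_r=\lambda_r\xi_r-Y_r$. Using $\int_0^1\min(1/v,M)\,dv=1+\log M$ for $M\ge1$, we find
$$\int Y_r=\lambda_r(1+b_r),\qquad\int Y_r^2\le\int_0^1\min(\lambda_r/v,1)^2\,dv\le2\lambda_r.$$
The $Y_r$ are independent, so $W=\sum_r(Y_r-\int Y_r)$ satisfies $\int W^2\le2$. By (2.1),
$$Lh=(W-V)+\sum_rZ_r,\qquad\int|W-V|\le3.$$
The function $Z_r$ vanishes unless $u_r<\lambda_r$, and $0\le Z_r\le\min(\lambda_r/u_r,N)$. The substitution $u_r=\lambda_rv$ gives
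$$\int\varphi(Z_r/L)\le\lambda_rJ(N),\qquad\text{where}\quad J(N)=\int_0^1\varphi\Big(\frac{\min(1/v,N)}{L}\Big)dv.$$
By subadditivity and Jensen's inequality,
$$\int\varphi(|h|)\le\varphi(3/L)+J(N)=:\delta(N).$$

It remains to show that $J(N)\to0$. Given $\varepsilon>0$, use (B) to choose $c_0$ with $\varphi(c)\le\varepsilon c$ for $c\ge c_0$. Then
$$J(N)\le\varepsilon\,\frac{1+L}{L}+\int_0^1\varphi\Big(\min\Big(\frac1{vL},c_0\Big)\Big)dv.$$
The last integral tends to $0$ by dominated convergence, and $\varepsilon$ is arbitrary. ∎

For $k=1,2,\dots$, fix $N_k$ with $\log N_k\ge2^k$ and $\delta(N_k)\le2^{-k}$. Fix also an integer $m_k\ge N_k(1+\log N_k)$.

A *system* consists of a complete probability space $T$, nonempty sets $R_k$ and $A_k$, and measurable sets
$$E_k(r,a)\subset T\qquad(r\in R_k,\ a\in A_k)$$
of measure $1/m_k$. Given a system, let $K_k$, $g_k$, $h_k$ be the objects defined above for the $k$-th data.

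Put $C=\prod_kK_k$. The norm $\sum_k2^{-k}(\|\lambda^k\|_1+\|\nu^k\|_1)$ of a sequence $x=(x_k)=((\lambda^k,\nu^k))$ makes $C$ a closed bounded convex subset of a space isometric to $\ell^1(\Gamma)$. Here $\Gamma$ is the disjoint union of all the $R_k$ and $A_k$.

Let $C_0$ be the convex set of those $x\in C$ for which the numbers of nonzero entries of the $\lambda^k$ have a common finite bound. Put $U=\prod_k[0,1]^{R_k}$, and define
$$F_0(x)(s)=\sum_kg_k(x_k;s),\qquad F(x)(s,u)=\sum_kh_k(x_k;s,u^k).$$

**PROPOSITION 2.4.** *For every system, $F_0$ is a convex operator from $C_0$ into $L^1(T)$, and $F$ is a uniformly continuous convex operator from $C$ into $L^\varphi(T\times U)$.*

PROOF. For $x\in C_0$, the first series converges absolutely in $L^1$ by Lemma 2.3 (ii).

For $x\in C$, we have $\int\varphi(|h_k|)\le2^{-k}$. Since $\varphi(c)\ge\varphi(1)\min(c,1)$, the second series converges absolutely a.e. By subadditivity, it also converges in $L^\varphi$, uniformly in $x$. Its partial sums are uniformly continuous by Lemma 2.3 (i). Convexity passes to both limits. ∎

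We regard subsets of $T$ also as subsets of $T\times U$, and denote unit vectors by $e_r$ and $e_a$. For $r=(r_k)\in\prod R_k$, $a=(a_k)\in\prod A_k$ and $n\ge0$, define two points of $C_0$ by
$$p_n(r,a)_k=\begin{cases}(e_{r_k},e_{a_k})&(k\le n),\\(e_{r_k},0)&(k>n),\end{cases}\qquad q_n(a)_k=\begin{cases}(0,0)&(k\le n),\\(0,e_{a_k})&(k>n).\end{cases}$$
The point $p_n(r,a)$ depends on $a$ only through $a|n=(a_1,\dots,a_n)$. In particular, we may write $p_0(r)$.

Both $g_k$ and $h_k$ vanish when $\lambda=0$. Both decrease by $1_{E_k(r_k,a_k)}$ when $(e_{r_k},0)$ is replaced by $(e_{r_k},e_{a_k})$. Hence, for $H=F_0$ and for $H=F$,
$$H(q_n(a))=0,\qquad H(p_n(r,a))=H(p_0(r))-\sum_{k\le n}1_{E_k(r_k,a_k)}.\tag{2.2}$$

**LEMMA 2.5.** *Let $f$ represent $F_0$ or $F$ on a convex set which contains $p_n(r,a)$ and $q_n(a)$ for all $n\ge0$. Let $M(r,a|n)$ be the set of all $t$ for which the relation*
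$$f(p_n(r,a),t)=f(p_0(r),t)-\sum_{k\le n}1_{E_k(r_k,a_k)}(t)<+\infty$$
*fails. Let $M'(a)$ be the set of all $t$ such that $f(q_n(a),t)\ne0$ for some $n$. Then these sets are null, and*
$$\bigcap_kE_k(r_k,a_k)\subset M'(a)\cup\bigcup_{n\ge1}M(r,a|n).\tag{2.3}$$

PROOF. The sets are null by (2.2). The midpoint $z$ of $p_n(r,a)$ and $q_n(a)$ is the same for every $n$. If some $t$ belonged to the left side of (2.3) but not to the right side, convexity would give
$$f(z,t)\le\tfrac12\big(f(p_0(r),t)-n\big)\qquad\text{for all }n,$$
with $f(p_0(r),t)$ finite. This is impossible, since $f(z,t)>-\infty$. ∎

### § 2.2

We now choose a system for which (2.3) cannot always hold. Put
$$R_k=\omega_1,\qquad A_k=\omega_2,\qquad T=\{0,1\}^{\mathbf N\times\omega_1\times\omega_2}.$$
The coordinates of $T$ are independent, and the coordinate $(k,r,b)$ equals $1$ with probability $1/m_k$. Let $E_k(r,b)$ be the set where it equals $1$.

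We identify $r<\omega_1$ with the constant sequence $(r,r,\dots)$. For each ordinal $\gamma<\omega_2$ of cofinality $\omega$, fix a strictly increasing sequence $a^\gamma$ with supremum $\gamma$. The family $\mathcal A$ of these sequences has cardinality $\aleph_2$.

**LEMMA 2.6.** *Let $\Omega$ be $T$ or $T\times U$. Suppose that we are given a null set $M(r,\sigma)$ for each $r<\omega_1$ and each finite sequence $\sigma$ in $\omega_2$, and a null set $M'(a)$ for each $a\in\mathcal A$. Then there are $r<\omega_1$, $a\in\mathcal A$ and $t\in\bigcap_kE_k(r,a_k)$ such that*
$$t\notin M'(a)\cup\bigcup_{n\ge1}M(r,a|n).$$

PROOF. After enlarging the null sets, we may assume that they belong to the uncompleted product $\sigma$-algebra. Each of them is then determined by countably many coordinates. We fix such a countable set of coordinates for each, and call it the support.

For a given $\sigma$, the supports of the sets $M(r,\sigma)$, $r<\omega_1$, contain at most $\aleph_1$ coordinates $(k,r',b)$ in all. Choose $\beta(\sigma)<\omega_2$ greater than every $b$ which occurs in them.

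Next choose $\gamma_1<\gamma_2<\cdots<\omega_2$ so that $\beta(\sigma)<\gamma_{j+1}$ for all finite sequences $\sigma$ in $\gamma_j$. This is possible because there are at most $\aleph_1$ such sequences. Put $\gamma=\sup\gamma_j$ and $a=a^\gamma$. Then $\beta(a|n)<\gamma$ for every $n$.

Finally, choose $r<\omega_1$ which is not the second index of any coordinate of $T$ in the support of $M'(a)$. Put
$$J=\{(k,r,a_k)\mid k\ge1\}.$$
The support of $M'(a)$ misses $J$. The support of $M(r,a|n)$ meets $J$ in a finite set, because $a_k\ge\beta(a|n)$ for all large $k$.

Let $\mu'$ be the product measure obtained from $\mu$ by replacing each factor indexed by $J$ with the unit mass at $1$. Let $M$ be one of the sets $M'(a)$ and $M(r,a|n)$. Let $Q$ be the event that the finitely many coordinates of $J$ in the support of $M$ all equal $1$. Then $\mu(Q)>0$, and
$$\mu'(M)=\mu(M\cap Q)/\mu(Q)=0.$$
There are countably many such sets $M$, while $\bigcap_kE_k(r,a_k)$ has $\mu'$-measure $1$. Hence the required $t$ exists. ∎

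Let $C_1\subset C_0$ be the convex hull of all $p_n(r,a)$ and $q_n(a)$ with $n\ge0$, $r<\omega_1$ and $a\in\mathcal A$. Lemmas 2.5 and 2.6 show that
$$\text{neither }F_0|_{C_1}\text{ nor }F|_{C_1}\text{ is representable.}\tag{2.4}$$
Here we take $M(r,\sigma)=\emptyset$ if $\sigma$ is not an initial segment of a member of $\mathcal A$.

PROOF of THEOREM 2.1. Theorem 1.1 shows that (iii) implies (i), and (i) contains (ii).

The linear span of $C_1$ has dimension at most $\aleph_2$. If $\dim X\ge\aleph_2$, we embed this span linearly in $X$. Then $F_0|_{C_1}$ violates (ii), by (2.4).

The last assertion holds because an infinite dimensional separable Banach space has algebraic dimension $2^{\aleph_0}$. ∎

PROOF of THEOREM 2.2. The quotient $\varphi(c)/c$ is nonincreasing. If (B) fails, it has a positive lower bound. Then $L^\varphi$ embeds continuously in $L^1$, and Theorem 1.5 applies.

If (B) holds, take the operator $F$ of the present system, for which $|\Gamma|=\aleph_2$. It is uniformly continuous by Proposition 2.4. A representation of $F$ would restrict to $C_1$, and the restriction would be proper after a change on a null set of $t$. This contradicts (2.4). ∎

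### § 2.3

We turn to compact domains and Lebesgue measure. Let $\mathrm{non}(\mathcal N)$ be the least cardinality of a non-null subset of $[0,1]$, and let $\mathrm{cov}(\mathcal N)$ be the least number of null sets which cover $[0,1]$.

If ZFC is consistent, then so is ZFC with the continuum hypothesis. So is ZFC with $\mathrm{non}(\mathcal N)<\mathrm{cov}(\mathcal N)$, since this inequality holds in the random real model ([1]).

**THEOREM 2.7.** *Let $\varphi$ be a gauge with the condition* (B). *There are a compact convex set $C\subset\ell^2$ and a continuous convex operator $F:C\to L^\varphi[0,1]$ with the following properties.*

(i) *$F$ has no jointly measurable representation.*

(ii) *If the continuum hypothesis holds, then $F$ is representable.*

(iii) *If $\mathrm{non}(\mathcal N)<\mathrm{cov}(\mathcal N)$, then $F$ is not representable.*

REMARK. For $\varphi(c)=c^p$ with $0<p<1$, the operator is given by an explicit series. Whether it is representable can be neither proved nor refuted in ZFC, provided that ZFC is consistent.

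PROOF. Let $G_k$ be the cyclic group of order $m_k$, and give $T=\prod_kG_k$ its Haar measure. We use the system
$$R_k=A_k=G_k,\qquad E_k(r,a)=\{s\in T\mid s_k=r+a\}.$$
Each $K_k$ is a polytope. Thus $C$ is compact in $\ell^1$, and the inclusion $\ell^1\subset\ell^2$ is a homeomorphism on it. The space $\Omega=T\times U$ is isomorphic to $[0,1]$ modulo null sets. Let $F$ be the operator of Proposition 2.4. Assertion (ii) follows from Theorem 1.1 (c).

Suppose that $f$ represents $F$. For $r\in T$, let $M(r)$ be the union of all the sets $M(r,a|n)$ of Lemma 2.5. There are only countably many sequences $a|n$, so $M(r)$ is null. The inclusion (2.3) gives
$$(r+a,u)\in M(r)\cup M'(a)\qquad\text{for all }r,a\in T,\ u\in U.\tag{2.5}$$

(i). Assume that $f$ is jointly measurable. The points $p_n(r,a)$ and $q_n(a)$ depend continuously on $r$ and $a$. Hence the sets
$$\{(r,t)\mid t\in M(r)\},\qquad\{(a,t)\mid t\in M'(a)\}$$
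are measurable in $T\times\Omega$, and they are null by Fubini's theorem. The maps
$$(r,a,u)\mapsto(r,(r+a,u)),\qquad(r,a,u)\mapsto(a,(r+a,u))$$
preserve measure. Therefore (2.5) covers $T\times T\times U$ by two null sets, which is absurd.

(iii). For a null set $M\subset\Omega$, let $\widehat M$ be the set of $s\in T$ for which $\{u\mid(s,u)\in M\}$ is not null. By Fubini's theorem, $\widehat M$ is null. By (2.5),
$$r+a\in\widehat{M(r)}\cup\widehat{M'(a)}\qquad\text{for all }r,a\in T.$$
The space $T$ is also isomorphic to $[0,1]$ modulo null sets. Take a non-null set $D\subset T$ of cardinality $\mathrm{non}(\mathcal N)$. By hypothesis, the null sets $\widehat{M(r)}-r$, $r\in D$, do not cover $T$. Choose $a$ outside all of them. Then $D+a$ is contained in the null set $\widehat{M'(a)}$, a contradiction. ∎

We close with two examples which mark the limits of Theorem 1.5. Neither uses an additional axiom.

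EXAMPLE 1. *There is a convex operator into $L^1[0,1]$ which is not representable.*

Let $T=\prod_kG_k$ be as above, and let $R$ be the family of all Borel null subsets of $T$. Put $R_k=R$, let $A_k$ be the set of all maps $R\to G_k$, and put
$$E_k(r,a)=\{s\in T\mid s_k=a(r)\}.$$
We identify $r\in R$ with a constant sequence. Suppose that $F_0:C_0\to L^1(T)$ is representable, and take the null sets of Lemma 2.5.

For each $r\in R$, choose a compact set $Q_0(r)\subset T\setminus r$ of positive measure. Suppose that $a_1,\dots,a_{n-1}$ and all the sets $Q_{n-1}(r)$ have been chosen. For each $r$, choose $a_n(r)\in G_n$ so that
$$Q_{n-1}(r)\cap\{s\mid s_n=a_n(r)\}$$
has positive measure. This defines $a_n\in A_n$, and with it the null sets $M(r,a|n)$. Let $Q_n(r)$ be a compact subset of the displayed set which has positive measure and misses $M(r,a|n)$.

By compactness, $\bigcap_nQ_n(r)$ is not empty. Its only possible element is $s(r)=(a_k(r))_k$. Thus $s(r)$ lies outside $r$ and outside every $M(r,a|n)$. By (2.3), $s(r)\in M'(a)$ for every $r\in R$. Taking $r\supset M'(a)$, we get a contradiction.

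The domain in this example has cardinality $2^{2^{\aleph_0}}$. We have not determined the least dimension of a counterexample when $\Omega$ is required to be $[0,1]$.

EXAMPLE 2. *There is a nonnegative continuous convex operator from the open unit ball of a Banach space into a space $L^1$ which has no real valued representation.*

Such an operator is representable by Theorem 1.5, but not under the condition (A') of [5], which asks that the integrand have the same domain as the operator.

We use the system of § 2.2. Let $X$ be the space of sequences $x=((\lambda^k,\nu^k))$ in $\ell^1(\omega_1)\times\ell^1(\omega_2)$ with finite norm $\sup_k\max(\|\lambda^k\|_1,\|\nu^k\|_1)$. For $\|x\|<1$, put
$$H(x)=\sum_k\sum_r\Big(\lambda^k_r+\sum_b\nu^k_b1_{E_k(r,b)}-1\Big)^+.$$
On the ball of radius $1-\varepsilon$, only the indices with $\lambda^k_r>\varepsilon$ contribute. There the $k$-th term is Lipschitz in $x$ and has integral at most $1/(\varepsilon m_k)$. Since $\sum1/m_k<\infty$, $H$ is a continuous convex operator into $L^1(T)$.

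For $r<\omega_1$ and $a\in\mathcal A$, let $w(r,a)$ have the coordinates $\frac45(e_r,e_{a_k})$. Let $y_n(a)$ have the coordinates $\frac45(0,e_{a_k})$ for $k\le n$ and $\frac45(0,-e_{a_k})$ for $k>n$. The midpoint $z_n$ of $w(r,a)$ and $y_n(a)$ depends only on $r$ and $a|n$. We have
$$H(y_n(a))=0,\qquad H(z_n)=\frac15\sum_{k\le n}1_{E_k(r,a_k)}.$$
Let $f$ represent $H$. Lemma 2.6 gives $r$, $a$ and $t$ such that $f(y_n(a),t)=0$ and $f(z_n,t)=n/5$ for all $n\ge1$. By convexity, $f(w(r,a),t)\ge2n/5$ for all $n$. Hence $f(w(r,a),t)=+\infty$.
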